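# Exactly Learning Automata When the Learner Slips

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a learner that explores an unknown deterministic finite automaton in a single walk, with no reset and no counterexamples, and whose moves fail, unnoticed, with probability $\epsilon$. We show that the tolerable value of $\epsilon$ is governed by the hitting time $H$ of the automaton, which is within a logarithmic factor of its cover time. Suppose there are at most $n$ states and $n\log n\le H\le \mathrm{poly}(n)$. If a failed move may end anywhere, the threshold for exact learning in polynomial time is $\epsilon=\Theta(1/H)$. If a failed move follows the wrong edge, it is $\epsilon=\Theta((\log n)/H)$. In the second model, when the outputs are also flipped with probability $1/2-\alpha$, any positive $\epsilon$ raises the dependence on $1/\alpha$ from a fixed polynomial to $(1/\alpha)^{(2+o(1))\log n}$. All lower bounds are information theoretic.

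## 1 Introduction

Ron and Rubinfeld [15] showed that a robot walking on an unknown deterministic finite automaton (DFA) can learn it exactly, without a reset or a teacher, in time polynomial in the cover time. Their robot may misread outputs at any rate below $1/2$, but it always traverses the edge it chose. We ask how reliable its *moves* have to be. Suppose that at each step, with probability $\epsilon$, the robot *slips* and is not told so. For which $\epsilon$ does small cover time still imply efficient learning?

A misread output spoils one observation, whereas a slip can spoil all later ones. The guarantee that follows directly from [15] therefore requires $\epsilon$ to be below the reciprocal of the entire running time. On the other hand, there is reason to hope that $\epsilon$ need not depend on the cover time at all. If a slip merely takes the other outgoing edge, then a random walk with slips is still a random walk, so exploration is unaffected. Moreover, any two of the $n$ states are distinguished by a string shorter than $n$. This suggests a threshold near $1/n$.

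We show that the threshold is set instead by the *hitting time* $H$, the number of random steps needed to reach any one prescribed state with probability $1/2$. The hitting time is at most the cover time and at least a $1/\lceil\log 2n\rceil$ fraction of it. In the following summary we assume $H\ge n\log n$.

For *arbitrary slips*, where an adversary decides where the robot lands, we give an algorithm that runs in time polynomial in $H$ when $\epsilon\le c/H$, for a constant $c>0$ (Theorem 2). For a larger constant $A$ and $\epsilon\ge A/H$, every algorithm needs $2^{\Omega(\sqrt{n/\log H})}$ steps (Theorem 6).

For *random flips*, where the robot takes the other edge, the difficulty grows gradually. We give an algorithm with running time $\mathrm{poly}(H)\,2^{O(\epsilon H)}$ (Theorem 4). We also show that $2^{\Omega(\epsilon H)}$ steps are necessary as long as $\epsilon H\le\sqrt{n/\log H}$ (Theorem 5). Both algorithms need only an upper bound on $\epsilon$.

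We then add output noise of rate $1/2-\alpha$. Learning remains polynomial in $H$ and $1/\alpha$ if $\epsilon\le c\alpha^2/(H\log^2 n)$, even for arbitrary slips (Theorem 3). When $\alpha^2$ is much smaller than $\epsilon$, the situation changes. Under random flips of any fixed positive rate, with the output noise rate known, the optimal exponent of $1/\alpha$ is $2\log n\pm O(\log\log n)$ (Theorems 4 and 7). Thus two kinds of noise, each of which can be overcome in polynomial time, may together require superpolynomially many steps.

Our algorithms do not construct a homing sequence. They look for a short string with *one* outcome that determines the final state. This reduces learning to questions of the form "is there a state from which this walk produces these outputs?", where the walk has length $O(H)$ and only $O(\log n)$ outputs are specified. The lower bounds on $\epsilon$ use a hidden bit that slips gradually randomize. The bit is flipped when a secret lock opens, and reading the bit destroys all progress on the lock.

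The thresholds are sharp up to constant factors in terms of the hitting time. In terms of the cover time we determine them only up to a factor of $\log\log n$ (Section 6.3). For $H<n\log n$ a gap of at most $O(\log n)$ remains.

### Other Related Work

Observation tables are due to Angluin [4], who also showed that strings reaching all states can replace counterexamples [3]. Rivest and Schapire [14] removed the reset by means of homing sequences. Dean et al. [7] and Freund et al. [9] learn from noisy outputs without a reset. Our tests in Section 4 adapt the idea, used in [7, 15], of executing a string many times in a row. Chen, Trivedi and Velasquez [6] treat persistent label noise with the help of counterexamples. In all these works the moves are exact.

Basye, Dean and Vitter [5] allow errors of movement in map learning, under additional assumptions such as recognizable landmarks. Khmelnitsky et al. [12] study experimentally how Angluin's algorithm behaves when the symbols of a query are perturbed. Jin et al. [11] learn partially observable processes in episodes, assuming either deterministic transitions or an observation matrix of full column rank. Neither assumption holds here. We know of no earlier result that determines the tolerable rate of movement errors for automata of small cover time.

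## 2 Preliminaries

### 2.1 Basic Definitions

The target $M$ has a set $Q$ of at most $n$ states ($n\ge2$), input alphabet $\{0,1\}$, and output function $\gamma:Q\to\{0,1\}$. We write $qw$ for the state reached from $q$ by the string $w$, and $\lambda$ for the empty string. A string $w$ *distinguishes* $p$ and $q$ if $\gamma(pw)\ne\gamma(qw)$. We assume that $M$ is *irreducible*: every two states are distinguished by some string. Logarithms are to base 2.

The *hitting time* $H(M)$ is the least $t$ such that for all $p,q$, a random walk of length $t$ from $p$ visits $q$ with probability at least $1/2$. The *cover time* $C(M)$ is defined in the same way, with "visits $q$" replaced by "visits all states". A union bound gives
$$H(M)\le C(M)\le H(M)\lceil\log 2|Q|\rceil. \tag{1}$$
The learner is given $n$ and a positive integer $H\ge H(M)$. Throughout,
$$d=\lfloor\log n\rfloor+1,\qquad L=H+nd,\qquad \mu=\frac1{2(H+1)}.$$

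A *scramble* is a uniformly random string whose length is uniform in $\{1,\dots,H+1\}$. As in [15], a scramble $s$ satisfies
$$\Pr[ps=q]\ge\mu\quad\text{for all }p,q. \tag{2}$$
Indeed, a random walk visits $q$ at one of the times $1,\dots,H+1$ with probability at least $1/2$, and the scramble stops at the first such time with probability $1/(H+1)$.

### 2.2 The Learning Models

The learner starts at an arbitrary state. At each step it chooses a symbol $\sigma$, and an independent coin declares a *slip* with probability $\epsilon$. If there is no slip, it moves from $q$ to $q\sigma$. It does not see the coin.

* Under **arbitrary slips**, the state after a slip is chosen by an adversary who knows $M$ and the whole past.
* Under **random flips**, the state after a slip is $q\bar\sigma$. This is a special case of the first model.

After each step the learner observes the output of its state, flipped independently with probability $\eta\le1/2-\alpha$, where $\alpha$ is known. Unless we say otherwise, $\eta=0$.

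The learner *exactly learns* $M$ if it outputs an automaton isomorphic to $M$, disregarding start states. Unlike [15], we do not ask for the current state, since the last move may have been a slip. Our algorithms succeed with probability at least $1-\delta$. Our lower bounds concern the worst-case number of steps of learners that succeed with probability at least $2/3$. They hold even if the learner knows $\epsilon$ and $\eta$.

## 3 Exact Learning from Short Patterns

A *pattern* is a sequence $P=(w_1,b_1)\cdots(w_\kappa,b_\kappa)$ of strings $w_j$ and bits $b_j$. We call the bits its *marks* and $x=w_1\cdots w_\kappa$ its *string*. A state $q$ *realizes* $P$ if $\gamma(qw_1\cdots w_j)=b_j$ for all $j$. Let
$$Q(P)=\{qx : q\text{ realizes }P\}.$$
The pattern is *feasible* if $Q(P)\neq\emptyset$, and *short* if $|x|\le L$ and $\kappa\le d$.

In this section the learner has an oracle that decides whether a short pattern is feasible. Sections 4 and 5 show how to do without it.

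A string $w$ *splits* $P$ if both $P(w,0)$ and $P(w,1)$ are feasible. Equivalently, $w$ distinguishes two states of $Q(P)$. For every $w$,
$$|Q(P(w,0))|+|Q(P(w,1))|\le|Q(P)|. \tag{3}$$
Hence $\lfloor\log n\rfloor$ splits isolate a state, provided we always keep the smaller side. The splitting strings we find may have length about $H$, and we cannot afford to concatenate them. The next lemma lets us shorten them. Its proof uses the connectivity argument of Hopcroft and Karp [10].

**Lemma 3.1** *If $w$ splits $P$ and $|w|\ge n-1$, then some string obtained from $w$ by deleting a nonempty block of consecutive symbols also splits $P$.*

**Proof:** Let $w$ distinguish $p,q\in Q(P)$. For $0\le i\le|w|$, regard $e_i=\{pw_{\le i},qw_{\le i}\}$ as an edge on $Q$. Its endpoints are distinct, since $w_{>i}$ distinguishes them. The list has at least $n$ edges, so the endpoints of some $e_j$ are joined by a path of edges $e_i$ with $i<j$. The string $w_{>j}$ distinguishes the ends of this path, and therefore distinguishes the endpoints of some $e_i$ on it. Then $w_{\le i}w_{>j}$ distinguishes $p$ and $q$. ∎

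The algorithm appears in Figure 1. It attempts to build an observation table as though $Q(P)$ were a single state, and it branches when this is refuted.

> **Algorithm Learn-from-Patterns**$(\delta)$
>
> Let $R$ be the set of all prefixes of $\lceil\log(n^2/\delta)\rceil$ independent random strings of length $H$. Call Explore on the empty pattern.
>
> **Procedure Explore**$(P)$
>
> 1. If $P$ is infeasible, return. Otherwise set $S\leftarrow\{\lambda\}$.
> 2. For each new string $w=r\sigma s$ with $r\in R$, $\sigma\in\{\lambda,0,1\}$, $s\in S$, query $P(w,0)$ and $P(w,1)$. If both are feasible, go to 5. If neither is, return. Otherwise let $T(w)$ be the feasible bit. Write $row(y)=(T(ys))_{s\in S}$.
> 3. If $row(r)=row(r')$ but $T(r\sigma s)\ne T(r'\sigma s)$ for some $r,r'\in R$, $\sigma\in\{0,1\}$, $s\in S$, add $\sigma s$ to $S$ and go to 2.
> 4. If some $row(r\sigma)$ is not the row of a string in $R$, return. Otherwise halt the whole algorithm and output the automaton with states $row(r)$, transitions $row(r)\to row(r\sigma)$, and outputs $T(r)$.
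> 5. While deleting some nonempty block of $w$ leaves a string that splits $P$, delete such a block.
> 6. If $P$ has fewer than $d-1$ marks, call Explore$(P(w,0))$ and Explore$(P(w,1))$.

*Figure 1: Algorithm Learn-from-Patterns*

Call $R$ *connecting* if for all $p,q$ there is an $r\in R$ with $pr=q$. Each random string serves a given pair with probability at least $1/2$. Thus $R$ is connecting with probability at least $1-\delta$. The following lemma is essentially Lemma 3.1 of [15].

**Lemma 3.2** *Suppose $R$ is connecting, Step 4 is reached, and some state $q$ satisfies $T(w)=\gamma(qw)$ for all entries $w$. Then the algorithm outputs an automaton isomorphic to $M$.*

**Proof:** Call two states equivalent if no string of $S$ distinguishes them. Every state is $qr$ for some $r\in R$. Hence the rows of $R$ correspond to the equivalence classes, and Step 4 does not return. Since Step 3 does not apply, equivalence is preserved by both symbols. It also preserves outputs, because $\lambda\in S$. By irreducibility it is equality, and so $qr\mapsto row(r)$ is an isomorphism. ∎

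Until a splitting string is found, the table agrees with every $q\in Q(P)$. It therefore has at most $n$ distinct rows. Each application of Step 3 increases the number of distinct rows of $R$, so $|S|\le n$ and the strings of $S$ have length at most $n-1$. The entries thus have length at most $H+n$. By Lemma 3.1 the strings appended in Step 6 are shorter than $n$. It follows that all queries are short.

There are at most $2n$ calls of Explore, and each makes $O(|R|n+L^3)$ queries. We denote the resulting bound on the total number of queries by $Z$.

Suppose $R$ is connecting. By Lemma 3.2 any output is correct, and a call on a feasible pattern either gives an output or finds a split. Follow the branch of the recursion that always takes the smaller set in (3). At depth $j$ we have $1\le|Q(P)|\le n/2^j$. At depth $d-1$ the set is a singleton, and no split exists. So the algorithm gives an output, and we obtain:

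**Theorem 1** *With probability at least $1-\delta$, Learn-from-Patterns exactly learns $M$. It queries only short patterns, and its running time is polynomial in $n$, $H$ and $\log(1/\delta)$.*

From now on we assume that a queried pattern has at least one mark and that its marks lie at distinct positions of $x$. This loses nothing: the empty pattern is feasible, equal marks at one position can be merged, and unequal marks at one position make a pattern infeasible.

## 4 Exact Learning with Arbitrary Slips

It suffices to decide feasibility with error probability at most $1/4$, whatever the past. A majority of $O(\log(Z/\delta))$ repetitions then answers all queries correctly with probability $1-\delta/2$, and we run Learn-from-Patterns$(\delta/2)$.

Seeing a pattern once proves little. After a scramble, a feasible pattern may appear with probability only about $\mu$, while slips may forge an infeasible one with probability about $\epsilon L$. We therefore try to close the pattern into a cycle. A *trial* for a pattern with string $x$ draws two independent scrambles $s,v$ and executes
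$$s\,(xv)^J,$$
where $J$ is chosen below. A trial has at most $3JL$ steps.

If $P$ is feasible, fix a state $q$ that realizes it. Call a trial *perfect* if $s$ leads from the current state to $q$, $v$ leads from $qx$ to $q$, and no slip occurs. In a perfect trial the true outputs match $P$ in all $J$ executions of $x$. By (2), whatever the past,
$$\Pr[\text{the trial is perfect}]\ge\mu^2(1-\epsilon)^{3JL}\ge\mu^2(1-\epsilon L)^{3J}. \tag{4}$$
If $P$ is infeasible, then in every execution of $x$ without a slip, some mark differs from the true output.

### 4.1 Learning When the Outputs Are Correct

Let $\epsilon L\le1/8$. Set $J=\lceil\log(4/\mu)\rceil$ and perform $N=2^{J+1}/\mu^2=O(H^3)$ trials. Declare $P$ feasible if some trial shows $P$ in all $J$ executions.

Since $(7/8)^3>1/2$, the bound (4) is at least $\mu^22^{-J}$. A feasible pattern is therefore missed with probability at most $e^{-2}$. An infeasible pattern is accepted only if, in some trial, each of the $J$ executions contains a slip. This has probability at most $N8^{-J}=2\cdot4^{-J}/\mu^2\le1/8$. This proves:

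**Theorem 2** *Under arbitrary slips of rate $\epsilon\le1/(8L)$, the target can be exactly learned in time polynomial in $n$, $H$ and $\log(1/\delta)$.*

### 4.2 Learning When the Outputs Are Noisy

Now let $\eta\le1/2-\alpha$ be unknown. Put $\Delta=\alpha/(8d)$ and $\beta=2\Delta^2$, and assume $\epsilon L\le\beta/12$. Set
$$J=\left\lceil\frac2\beta\ln\frac{300}{\mu^2}\right\rceil,\qquad N=\left\lceil\frac{4e^{\beta J/2}}{\mu^2}\right\rceil=O(H^4).$$
A trial makes $\kappa J$ observations at marked positions, all at distinct times. Its *score* is the fraction of these that agree with their marks. Let $score(P)$ be the largest score in $N$ trials.

**Lemma 4.1** *With probability at least $11/12$, we have $|score(P)-(1-\eta)|\le\Delta$ if $P$ is feasible, and $score(P)\le1-\eta-7\Delta$ if it is not.*

**Proof:** In a given trial, let $\phi$ be the fraction of marked positions at which the true output differs from the mark. Each noise bit is independent of the past and of the current state. By the Azuma–Hoeffding inequality, the score is within $\Delta$ of $1-\eta-(1-2\eta)\phi$, except with probability $2e^{-\beta J}$. The probability that at least half of the executions of $x$ contain a slip is at most $2^J(\epsilon L)^{J/2}\le e^{-\beta J}$. The probability that either exception occurs in any trial is at most
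$$3Ne^{-\beta J}\le15e^{-\beta J/2}/\mu^2\le1/20.$$
Assume that neither occurs. Then no score exceeds $1-\eta+\Delta$. If $P$ is infeasible, every trial has $\phi\ge1/(2d)$, so $(1-2\eta)\phi\ge8\Delta$, as required.

If $P$ is feasible, the bound (4) is at least $\mu^2e^{-6\epsilon LJ}\ge\mu^2e^{-\beta J/2}$. Except with probability $e^{-4}$, some trial is perfect and has $\phi=0$. Finally, $1/20+e^{-4}<1/12$. ∎

At least one of the patterns $(\lambda,0)$ and $(\lambda,1)$ is feasible. Let $s^*$ be the larger of their scores, and declare $P$ feasible if $score(P)\ge s^*-4\Delta$. With probability at least $3/4$, the conclusion of Lemma 4.1 holds for all three patterns. In that case $s^*$ is within $\Delta$ of $1-\eta$ and the answer is correct. Hence:

**Theorem 3** *Under arbitrary slips of rate $\epsilon\le\alpha^2/(384d^2L)$ and output noise of unknown rate at most $1/2-\alpha$, the target can be exactly learned in time polynomial in $n$, $H$, $1/\alpha$ and $\log(1/\delta)$.*

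## 5 Exact Learning with Random Flips

In this section the learner knows a bound $\epsilon_0$ with $\epsilon\le\epsilon_0\le1/4$. We allow output noise of known rate $\eta=1/2-\alpha$. Correct outputs correspond to $\alpha=1/2$.

### 5.1 Cancelling the Flips

The learner cancels flips by making further flips deliberately and counting them with a negative sign. This way of inverting a noise operator is known as probabilistic error cancellation [16].

Let $\epsilon'\in[0,\epsilon_0]$ be a guess for $\epsilon$, and let $P$ be a short pattern with string $x$. The learner executes a scramble and then $x$, deliberately flipping each symbol of $x$ independently with probability $\epsilon'$. If it made $D$ deliberate flips and observed $y_1,\dots,y_\kappa$ at the marked positions, it records
$$W=\frac{(-1)^D}{(1-2\epsilon')^{|x|}}\prod_{j=1}^{\kappa}\frac{\mathbf 1[y_j=b_j]-\eta}{1-2\eta}.$$
Note that $|W|\le B$, where $B=(1-2\epsilon_0)^{-L}(2\alpha)^{-d}$.

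For $\epsilon'\le\epsilon$ define the *residual rate* $\rho=(\epsilon-\epsilon')/(1-2\epsilon')$, which lies in $[0,\epsilon]$. Let $f(P)$ be the maximum, over all start states, of the probability that the true outputs match $P$ when $x$ is executed with flips of rate $\rho$.

**Lemma 5.1** *If $\epsilon'\le\epsilon$, then the expectation of $W$, given any past, lies between $\mu f(P)$ and $f(P)$.*

**Proof:** Given the states visited, the product over $j$ has expectation 1 if the true outputs match $P$, and 0 otherwise. The remaining weight factors over the symbols of $x$. For each symbol, the total signed weight of executing the opposite symbol is
$$\frac{(1-\epsilon')\epsilon-\epsilon'(1-\epsilon)}{1-2\epsilon'}=\rho.$$
The total signed weight of executing the symbol itself is $\big((1-\epsilon')(1-\epsilon)-\epsilon'\epsilon\big)/(1-2\epsilon')=1-\rho$. So, given the state at which $x$ begins, $E[W]$ is the probability of matching $P$ from that state under flips of rate $\rho$.

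A scramble with flips is still a scramble. By (2), $x$ therefore begins at the maximizing state with probability at least $\mu$. ∎

Let $\theta=\mu^2(1-\epsilon_0)^L/(16n)$, and let $\hat f(P)$ be the average of $\lceil2(B/\theta)^2\ln(2/\delta')\rceil$ successive values of $W$. If $\epsilon'\le\epsilon$, the Azuma–Hoeffding inequality shows that with probability at least $1-\delta'$,
$$\mu f(P)-\theta\le\hat f(P)\le f(P)+\theta. \tag{5}$$

### 5.2 Learning When the Flip Rate Is Unknown

We try the guesses in increasing order (Figure 2). We shall see that a guess which is too small never yields a wrong automaton, and that the algorithm stops before any guess is too large.

> **Algorithm Learn-with-Flips**$(\delta)$
>
> 1. Choose $R$ as in Learn-from-Patterns$(\delta/2)$. Let $g=\theta/(2L)$.
> 2. For $\epsilon'=0,g,2g,\dots$ up to $\epsilon_0$, call Explore on the empty pattern, with the following rules.
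>    * In Step 1 of Explore, report a pattern feasible if its estimate $\hat f$ is at least $\mu/2$.
>    * In Steps 2 and 5, report it feasible if its estimate is at least $3\theta$.
>    * Abandon the guess if a query is not short, or if more than $Z$ queries are needed.

*Figure 2: Algorithm Learn-with-Flips*

Take $\delta'=\delta/\big(2Z(1+\epsilon_0/g)\big)$. With probability at least $1-\delta$, the set $R$ is connecting and (5) holds for every estimate made with a guess $\epsilon'\le\epsilon$. Assume this from now on.

**Lemma 5.2** *An automaton output under a guess $\epsilon'\le\epsilon$ is isomorphic to $M$.*

**Proof:** Suppose it is output by Explore$(P)$. Then $\hat f(P)\ge\mu/2$, and so $f(P)\ge\mu/4$. Thus there is a state $q$ such that, from some start state and with flips of rate $\rho$, the walk matches $P$ and ends at $q$ with probability at least $\mu/(4n)$.

For any entry $w$, the walk then executes $w$ without a flip with probability at least $(1-\epsilon_0)^L$. By (5),
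$$\hat f\big(P(w,\gamma(qw))\big)\ge\frac{\mu^2(1-\epsilon_0)^L}{4n}-\theta=3\theta.$$
So the bit $\gamma(qw)$ was reported feasible. Since Step 4 was reached, it was the only such bit, and $T(w)=\gamma(qw)$. Lemma 3.2 applies. ∎

Now consider the largest guess $\epsilon'\le\epsilon$. For this guess $\rho\le2g$, so a short string suffers a residual flip with probability at most $\rho L\le\theta$. An infeasible pattern then has $f\le\theta$ and $\hat f\le2\theta$. A feasible pattern has $\hat f\ge\mu(1-\theta)-\theta\ge\mu/2\ge3\theta$. All answers are correct, so by Section 3 the algorithm halts at this guess if it has not halted earlier.

There are at most $1+\epsilon_0/g$ guesses, each with at most $Z$ queries. Each query takes $O(L(B/\theta)^2\log(1/\delta'))$ steps. Multiplying these gives:

**Theorem 4** *Under random flips of unknown rate $\epsilon\le\epsilon_0\le1/4$ and output noise of known rate $1/2-\alpha$, Learn-with-Flips exactly learns the target in time*
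$$\mathrm{poly}\big(n,H,\log(1/\delta)\big)\cdot2^{O(\epsilon_0(H+n\log n))}\cdot(2\alpha)^{-2(\lfloor\log n\rfloor+1)}.$$

## 6 Lower Bounds on the Effect of Slips

The automata in this section and the next need not be irreducible. The actual targets are their irreducible quotients, which have the same behavior, no more states, and no larger hitting time.

### 6.1 A Lock That Cannot Be Watched

Fix $m\ge2$ and $k\ge4$, and let $K=2^k$ and $\ell=m(k+2)$. For each list of *keys* $a=(a_0,\dots,a_{m-1})$, with $a_i\in\{0,1\}^k$, we define an automaton $M_a$.

The input is read in *letters* of three symbols $(u,v,z)$, and the letters are grouped into *rounds* of length $\ell$. A round consists of a preamble of two letters, then *descent blocks* $D_{m-1},\dots,D_1$ of $k+2$ letters each, and then a *key block* of $k$ letters.

The automaton stores its position in the round, a *stage* $i\in\{0,\dots,m-1\}$, a *hidden bit* $b$, and a *register* $c$. All are initially 0. Each letter is processed as follows.

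1. If it is the first letter of a round, set $c\leftarrow b$.
2. If $u=1$, set $c\leftarrow v$.
3. Set $b\leftarrow b\oplus z$.
4. At the end of $D_j$, if the stage is $j$ and all $u$-symbols of the block were 0, lower the stage to $j-1$.
5. At the end of the key block, if its $u$-symbols spell the key $a_i$ of the current stage $i$, set $i\leftarrow i+1\bmod m$. If this takes the stage from $m-1$ to 0, the lock *opens* and $b$ is flipped.

The output is $c$ between rounds and 0 at all other times.

Rules 4 and 5 need one flag, which records whether the $u$-symbols of the current block have so far matched $0^{k+2}$ or $a_i$, respectively. The flag is true in the preamble and between blocks. Storing an incomplete letter multiplies the number of states by 7. Thus $M_a$ has at most $56m^2(k+2)$ states. Let $M_0$ be the automaton obtained by omitting the stage, the flag, and Rules 4 and 5.

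The register carries $b$ to the output only if every $u$-symbol of the round is 0, yet no state records that this rare event is under way. We borrow this device from the example of Rivest and Zuckerman presented in [15]. It makes the following bound possible, which is proved in Appendix A.

**Lemma 6.1** *There is an absolute constant $c_1\ge1$ such that $M_0$ and all $M_a$ have hitting time at most $c_1mK\ell$.*

Call a round a *probe* if all its $u$-symbols are 0. A probe outputs the value that $b$ had when it began, and it brings the stage to 0 before its key block. The output of any other round is determined by its $u$- and $v$-symbols.

**Lemma 6.2** *The irreducible quotients of $M_a$ and $M_0$ are not isomorphic.*

**Proof:** Otherwise the initial state of $M_a$ behaves like some state of $M_0$. Since $M_a$ can output 1 after one round, that state also lies between rounds. Keep $z=0$ throughout and execute a probe. Next execute rounds that have $u=1$ outside the key block and enter the current key, until the lock opens. Then execute another probe. The two probes give different outputs in $M_a$ and equal outputs in $M_0$. ∎

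Cut the walk into *epochs* at the beginning of each probe. In every epoch the stage is 0 just before the first key block. So the number of openings in an epoch depends only on $a$ and the $u$-symbols of that epoch. An opening requires $m$ rounds of the epoch whose key blocks spell $a_0,\dots,a_{m-1}$ in order. For a fixed epoch of $t$ complete rounds and uniformly random keys, this gives
$$\Pr_a[\text{the lock opens in the epoch}]\le\binom tm K^{-m}. \tag{6}$$

Suppose that slips affect only $z$-symbols, by flipping them. Then the learner's only information comes from the differences between successive probe outputs, where the first is compared with 0. After subtracting the $z$-symbols it intended, it obtains for each epoch followed by a probe the single bit
$$X\oplus F. \tag{7}$$
Here $X$ is the parity of the number of flips in the epoch, and $F$ is the parity of the number of openings. In $M_0$ we always have $F=0$.

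It remains to fit the parameters to given bounds $H\ge n$. Let $2\le m\le c_2\sqrt{n/\log H}$, for a sufficiently small constant $c_2$. Let $k$ be the largest integer with $c_1m^2(k+2)2^k\le H$. Then $4\le k\le\log H$, so the automata have at most $n$ states and hitting time at most $H$. By the maximality of $k$,
$$mK\ell\ge H/(3c_1). \tag{8}$$

Consider a learner that makes $T$ steps. Let $\mathcal P_a$ and $\mathcal P_0$ be the distributions of its inputs, observations and final answer on $M_a$ and $M_0$. If the learner is successful, Lemma 6.2 implies that their total variation distance $\|\mathcal P_a-\mathcal P_0\|$ is at least $1/3$ for every $a$.

### 6.2 Random Flips

We may assume that only $z$-symbols are flipped, since a learner can simulate the other flips itself. For an epoch of $t$ rounds, given everything the learner has seen before it receives (7), the bit $X$ satisfies $E[(-1)^X]=\xi^t$, where $\xi=(1-2\epsilon)^\ell$. Hence the distributions of $X$ and $X\oplus1$ are at distance $\xi^t$.

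Couple the runs on $M_a$ and $M_0$ for as long as they agree. An epoch without an opening never separates them, and an epoch with an opening does so with probability at most $\xi^t$. Therefore
$$\|\mathcal P_a-\mathcal P_0\|\le E_{\mathcal P_0}\sum_{\text{epochs}}\xi^t\,\mathbf 1[\text{the epoch opens the lock of }M_a].$$
The run on $M_0$ does not depend on $a$, so we may average over $a$ using (6). Since $\binom tm\xi^{t-m}(1-\xi)^m\le1$ and $1/\xi-1\ge2\epsilon\ell$, we obtain
$$\frac13\le T\max_t\xi^t\binom tmK^{-m}\le T\left(\frac{\xi}{(1-\xi)K}\right)^m\le\frac{T}{(2\epsilon\ell K)^m}.$$
By (8), $2\epsilon\ell K\ge2$ whenever $m\le\epsilon H/(3c_1)$, and then $T\ge2^m/3$. Taking the largest admissible $m$ gives:

**Theorem 5** *Let $H\ge n$ and $\epsilon\le1/4$, and suppose that $h=\min\{\epsilon H,\sqrt{n/\log H}\}$ exceeds a sufficiently large constant. Under random flips of rate $\epsilon$, exactly learning automata with at most $n$ states and hitting time at most $H$ requires $2^{\Omega(h)}$ steps.*

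### 6.3 Arbitrary Slips

Under random flips the bias of $X$ decays but never vanishes. An adversary can make it exactly zero.

Divide time into *frames* of $t_0=\lceil1/(\epsilon\ell)\rceil$ rounds. A frame has a slip on some $z$-symbol with probability $p\ge1-1/e>1/2$. At the first such slip in each frame, the adversary flips the symbol with probability $1/(2p)$. At all other slips it lets the intended move take place. The parities of the numbers of flips in different frames are then independent uniform bits.

Call an epoch *long* if it has at least $2t_0$ rounds, and *short* otherwise. A long epoch contains a whole frame. Fix an input string in which no short epoch opens the lock of $M_a$. Choose one frame inside each long epoch, and condition on the flips in all other frames. The bits (7) of the long epochs are now independent and uniform, regardless of $F$, and the short epochs have $F=0$. So this input string produces the same distribution of outputs on $M_a$ and on $M_0$.

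For an adaptive learner, the probability of a transcript is a product of two factors. One depends only on the learner. The other is the probability of the outputs when the input string is fixed in advance. Hence $\mathcal P_a$ and $\mathcal P_0$ agree on every transcript in which no short epoch opens the lock, and their distance is at most the $\mathcal P_0$-probability of the other transcripts. Averaging over $a$ and using (6) and (8),
$$\frac13\le T\left(\frac{2et_0}{mK}\right)^m\le T\left(\frac{6ec_1}{\epsilon H}+\frac{2e}{32}\right)^m.$$
If $\epsilon H\ge24ec_1$, the base is below $1/2$. We may now take $m=\lfloor c_2\sqrt{n/\log H}\rfloor$, which proves:

**Theorem 6** *There is a constant $A$ such that the following holds whenever $H\ge n$ and $n/\log H$ is sufficiently large. Under arbitrary slips of rate $\epsilon\ge A/H$, exactly learning automata with at most $n$ states and hitting time at most $H$ requires $2^{\Omega(\sqrt{n/\log H})}$ steps.*

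Let us restate the thresholds for a bound $C$ on the cover time, where $n\log n\le C\le\mathrm{poly}(n)$. By (1), the algorithms apply with $H=C$. For the lower bounds, apply Theorems 5 and 6 with $n'=\lceil\log^5n\rceil$ states and $H=\lfloor C/\lceil\log2n'\rceil\rfloor$. These automata have cover time at most $C$.

Under random flips, learning is thus polynomial for $\epsilon=O((\log n)/C)$ and superpolynomial for $\epsilon=\omega((\log n\log\log n)/C)$. Under arbitrary slips, it is polynomial for $\epsilon\le c/C$ and superpolynomial for $\epsilon=\omega((\log\log n)/C)$.

## 7 A Lower Bound for Flips Together with Output Noise

We finally show that the exponent of $1/\alpha$ in Theorem 4 is asymptotically optimal. The proof uses the information-percolation method of Polyanskiy and Wu [13] and of Abbe and Boix-Adserà [1]. High powers of the noise level arise for a related reason in multireference alignment [2].

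For $k\ge3$ and $s\in\{0,1\}$, the automaton $N_s$ stores bits $x_0,\dots,x_{k-1}$ and a clock modulo $2k$. A *round* is now one period of the clock. For $0\le i<k$:

* At clock value $i$, the output is 0 and the input is added to $x_i$ modulo 2.
* At clock value $k+i$, the input is ignored. The output is $x_i\oplus x_{i+1}$ if $i<k-1$, and $x_{k-1}\oplus x_0\oplus s$ if $i=k-1$.

On the all-zero input, any $2k$ consecutive outputs have parity $s$. So $N_0$ and $N_1$ have non-isomorphic quotients. Each automaton has $2k2^k$ states. In a random walk, every $2k$ steps make the stored bits uniform and independent of their earlier values, so the hitting time is at most $2k(2^k+1)$.

Let $s$ and the initial bits be uniform, and start the clock at 0. The learner's inputs only add known bits to its observations. Any learner making $T$ steps can therefore be simulated from the sequence $Y$ observed on the all-zero input. If it succeeds with probability $2/3$, Fano's inequality gives $I(s;Y)>1/13$, where mutual information is measured in bits.

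We first replace the output noise by erasures. We use the following inequality (see [8]): if $U\to V\to V'$ is a Markov chain and $V'$ is the bit $V$ flipped with probability $1/2-\alpha$, then
$$I(U;V')\le4\alpha^2I(U;V).$$
The right side is exactly the information about $U$ in an observation that reveals $V$ with probability $4\alpha^2$ and is erased otherwise. Apply the inequality to one observation at a time, conditionally on all the others. By the chain rule, $I(s;Y)\le I(s;Y')$, where $Y'$ reveals each true output independently with probability $4\alpha^2$.

Next, view a flip of probability $\epsilon$ as a *refresh* of probability $2\epsilon$, which adds a fresh uniform bit. For each $i$, the refreshes of $x_i$ cut the rounds into *segments*, and the segments carry independent uniform values. Form a multigraph $G$ on the segments. Each revealed output at a clock value $k+i$ gives an edge between the two segments that it involves. Call the edge *twisted* if $i=k-1$.

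The positions of the refreshes and erasures are independent of $s$, and we condition on them. Suppose every cycle of $G$ has an even number of twisted edges. Then the twisted edges form a cut. Complementing the values on one side of this cut has the same effect as changing $s$, so $Y'$ is conditionally independent of $s$.

A cycle with an odd number of twisted edges winds around all $k$ indices. It therefore contains a path with $k$ distinct vertices. Hence $I(s;Y')$ is at most the probability that $G$ contains such a path.

Describe a path by the indices of its vertices, for which there are $k2^{k-1}$ choices, and by the rounds $t_1,\dots,t_{k-1}$ of its edges. The $k-1$ distinct edges must be revealed. The $j$th inner vertex must escape $|t_{j+1}-t_j|$ opportunities for a refresh, and for distinct vertices these opportunities are distinct. There are at most $T$ choices of $t_1$, and $\sum_{t\in\mathbb Z}(1-2\epsilon)^{|t|}\le1/\epsilon$. Thus
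$$\frac1{13}<Tk2^{k-1}(4\alpha^2)^{k-1}\epsilon^{-(k-2)}\le Tk\left(\frac{8\alpha^2}{\epsilon}\right)^{k-1}.$$
For $k=\lfloor\log n-\log\log n\rfloor-1$, the automata have at most $n$ states and hitting time at most $2n$. We conclude:

**Theorem 7** *Let $n$ be sufficiently large and $k=\lfloor\log n-\log\log n\rfloor-1$. Under random flips of rate $0<\epsilon\le1/4$ and output noise of rate $1/2-\alpha$, exactly learning automata with at most $n$ states and hitting time at most $2n$ requires at least*
$$\frac1{13k}\left(\frac{\epsilon}{8\alpha^2}\right)^{k-1}$$
*steps.*

For example, let $\epsilon=\alpha=n^{-2}$. By Theorems 2 and 3, this class can be learned in polynomial time under either kind of noise alone. Under both, it requires $n^{\Omega(\log n)}$ steps.

## A Proof of Lemma 6.1

We show that a random walk on $M_a$ reaches any state from any other in $O(mK)$ rounds in expectation. A round has $3\ell$ steps, so the lemma then follows from Markov's inequality.

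*Reaching a stage.* Let the *progress* be the stage plus $m$ times the number of openings so far. In each round the key block raises the progress by 1 with probability $1/K$. The descent blocks lower it by at least $j$ with probability at most $(4K)^{-j}$. The expected change per round is therefore at least
$$\frac1K-\frac1{4K-1}\ge\frac2{3K}.$$
The progress rises by at most 1 per round and is congruent to the stage modulo $m$. By optional stopping, from the beginning of any round, the expected number of rounds until one begins in a prescribed stage is at most $3mK/2$.

*Reaching a state between letters.* Fix such a state $q$, with stage $i$, and consider a round that begins in stage $i$. If $q$ lies between rounds, take its position to be the end of this round. Consider three events:

* The first $u$-symbol is 1. This has probability $1/2$.
* No block completed by the position of $q$ changes the stage. This has probability at least $1/2$.
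* The flag has the required value at that position. Given the first two events, this has probability at least $1/(4K)$.

These events depend only on $u$-symbols. Given them, $c$ equals a $v$-symbol of this round, and $b$ has been randomized by a $z$-symbol of this round. So $b$ and $c$ are independent and uniform, and the round visits $q$ with probability at least $1/(64K)$.

The same round ends in a different stage with probability at most $2/K$. Consequently, the walk visits $q$ or begins a round in another stage within $64K$ rounds in expectation, and it visits $q$ first with probability at least $1/129$. After each failure it returns to stage $i$ in at most $3mK/2$ expected rounds. It therefore reaches $q$ in $O(mK)$ expected rounds.

*The remaining states.* A state inside a letter is reached from a state between letters by at most two prescribed symbols. This increases the expected time by only a constant factor. Finally, in $M_0$ only the first of the three events is needed, so every state is reached in $O(1)$ expected rounds. ∎
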